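# THE PRICE OF TIME REVERSAL IN DIRECTED LAPLACIAN REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately the discounted Chung energy of a Markov chain can be estimated from a replay buffer smaller than the state space. The DALLO objective estimates this energy by resampling forward and time-reversed transitions. When states are rarely revisited, we show that its sampler reduces to the forward sampler it was designed to replace, run at a smaller discount. In the worst case, no estimator improves on an affine correction of that forward sampler. With $n$ states and $n^\alpha$ transitions stored as trajectories, $0<\alpha<1$, the minimax error converges to $\eta/(1+\gamma)$, where $\eta=(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$ and $\kappa=(1+\gamma)/(1-\gamma)$. If the stationary distribution is supplied, the limit becomes the staircase $\eta^{\lfloor 1/(1-\alpha)\rfloor}/(1+\gamma)$, away from its jumps. For isolated transitions, the fourth root becomes a square root. Finally, without the stationary distribution, the only continuous spectral transforms of the Chung energy that remain consistently estimable are the affine ones.

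## 1 INTRODUCTION

Laplacian representations are learned by minimizing a Dirichlet energy estimated from pairs of states (Wu et al., 2019). Separating the two states by a geometric lag widens small spectral gaps, and this is done in the ALLO objective (Gomez et al., 2024). Anonymous (2026) showed that, on a non-reversible chain, a forward lag can also change the eigenvectors. Their remedy, DALLO, chooses between a forward and a time-reversed transition at every substep. With exact kernels it retains the eigenvectors of the Chung Laplacian (Chung, 2005). Its implementation resamples stored transitions, and its directed benchmarks use $10^6$ transitions on at most 1,500 states.

Neural representations are intended for the opposite regime, where most states are never visited. The one-step energy and ALLO's energy can both be estimated there, at a cost independent of the number of states. We ask the corresponding question for DALLO: *how much of the time-reversed objective survives when the buffer is smaller than the state space?*

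We compute the limiting minimax error exactly. Without the stationary distribution, it is the same for $n^{0.01}$ and for $n^{0.99}$ transitions. With the stationary distribution, it falls by a fixed factor each time the buffer size passes $n^{1/2},n^{2/3},n^{3/4},\dots$. Trajectories are quadratically more efficient than isolated transitions in the number of these thresholds needed for a given accuracy.

Both sides of the analysis rest on one identity. Although discounting does not commute with reversibilization, half of the discount can be applied first if the resulting forward and reversed operators are then used in strict alternation.

## 2 RELATED WORK

**Laplacian representations on directed chains.** Giorgi et al. (2026) analyze value approximation with Chung features, assuming an optimization oracle. Anonymous (2026) proves that DALLO is unbiased given exact kernels and notes that continuous states would require a model of the reverse conditional. Neither work gives a sample complexity for the discounted energy.

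**Estimation from sublinear samples.** The closest statistical result is that of Kong & Valiant (2018). In dimension $n$, they estimate a quadratic form in an inverse covariance matrix from about $n^{1-1/t}$ samples, using degree-$t$ polynomials. Their error is of order $e^{-(t-1)/\sqrt\kappa}$ at condition number $\kappa$. The exponents $1-1/t$ also arise in testing directed graphs without access to incoming edges (Hellweg & Sohler, 2012; Czumaj et al., 2016; Peng & Wang, 2023). We use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Wu & Yang, 2016). The concealment of the stationary distribution adapts the proportional-moments idea of Raskhodnikova et al. (2009).

**Operator constructions.** Fourth-root convergence rates are known for accelerated symmetric splitting methods for linear systems (Axelsson, 1972), and Lemma 1 is a relative of those splittings. Our extremal operators use the construction behind Boolean convolution (Speicher & Woroudi, 1997). We turn them into Markov kernels by Gaussian second quantization (Nelson, 1973).

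Our contribution is an exact minimax limit for arbitrary non-reversible chains. For trajectories it improves on the square-root rate given by direct polynomial approximation, and the lower bound matches it, including the constant.

## 3 BACKGROUND

**Setting.** Let $P$ be the ergodic transition matrix of a fixed policy on a finite state space, with stationary distribution $d$. We use the inner product $\langle f,g\rangle=\sum_s d(s)f(s)g(s)$, in which the adjoint $P^*$ is the time reversal. Write $\operatorname{Re}A=\frac12(A+A^*)$. The reversible surrogate is $P_{\rm alt}=\operatorname{Re}P$, and $I-P_{\rm alt}$ is the Chung Laplacian in weighted coordinates.

**Discounted energies.** For $|a|<1$, define
$$h_a(x)=\frac{1-x}{1-ax},\qquad b_a(x)=\frac{x-a}{1-ax},\qquad\text{so that}\quad (1+a)h_a=1-b_a. \tag{1}$$
Fix $\gamma\in(0,1)$. The energies of DALLO and ALLO are, respectively,
$$\mathcal E_\gamma(f)=\langle f,h_\gamma(P_{\rm alt})f\rangle,\qquad \mathcal F_\gamma(f)=\langle f,h_\gamma(P)f\rangle .$$
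Each equals $\frac12\mathbb E[(f(s^{(0)})-f(s^{(K)}))^2]$ for a stationary walk with the corresponding kernel, where $\mathbb P(K=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. Two smaller discounts will appear:
$$\zeta=\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1},\qquad \eta=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1},\qquad\text{where}\quad \kappa=\frac{1+\gamma}{1-\gamma}.$$
They satisfy $\gamma=2\zeta/(1+\zeta^2)$ and $\zeta=2\eta/(1+\eta^2)$.

**Replay buffers and minimax error.** A buffer contains $m$ independent episodes of $L$ transitions, each started from $d$. Its size is $N=mL$. An *instance* is an ergodic chain on at most $n$ states together with a feature satisfying $\langle f,f\rangle=1$ and $|f|\le M$. An estimator receives the whole function $f$ and the buffer. For a continuous filter $\varphi:[-1,1]\to\mathbb R$, let
$$R_n(\varphi)=\inf_{\widehat V}\ \sup_{(P,f)}\ \mathbb E\big|\widehat V-\langle f,\varphi(P_{\rm alt})f\rangle\big| .$$
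The oracle error $R_n^d(\varphi)$ is defined in the same way, with $d$ also given to the estimator. DALLO corresponds to $\varphi=h_\gamma$.

We let $n\to\infty$ with $N=n^{\alpha+o(1)}$ for a fixed $\alpha>0$. The output bound satisfies $M=n^{o(1)}$ and $M\to\infty$, arbitrarily slowly. A *transition buffer* has $L=1$. A *trajectory buffer* has $L\to\infty$ and $L=n^{o(1)}$.

**Polynomial approximation.** Let $E_t(\varphi)$ be the uniform distance on $[-1,1]$ from $\varphi$ to the polynomials of degree at most $t$. We use two classical results of Chebyshev (Achieser, 1956, Chapter II). First, $E_t\big((c-x)^{-1}\big)=(c-\sqrt{c^2-1})^t/(c^2-1)$ for $c>1$. Since $b_a(x)=-a^{-1}+(a^{-2}-1)/(a^{-1}-x)$, this gives
$$E_t(b_\gamma)=\zeta^t,\qquad E_t(b_\zeta)=\eta^t. \tag{2}$$
Second, the error of the best approximation attains $\pm E_t(\varphi)$ with alternating signs at $t+2$ points. The divided-difference weights on these points also alternate, and they annihilate polynomials of degree at most $t$. Their normalized positive and negative parts are therefore finitely supported probability measures $\mu_0,\mu_1$ with
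$$\int x^k\,d\mu_0=\int x^k\,d\mu_1\quad(k\le t),\qquad \Big|\int\varphi\,d\mu_0-\int\varphi\,d\mu_1\Big|=2E_t(\varphi). \tag{3}$$

## 4 ESTIMATING THE DISCOUNTED ENERGY FROM A BUFFER

### 4.1 What the replay sampler estimates

We formalize DALLO's replay sampler as follows. It starts at a uniformly random buffer position and takes $K$ substeps. At each substep it flips a fair coin and follows a uniformly chosen stored transition out of, or into, the current state. Any rule may be used if no such transition exists.

**Proposition 1.** *Let $\rho$ be the probability that the state at a uniformly random buffer position also occurs at another position. For every fixed $f$ with $|f|\le M$, the replay sampler satisfies*
$$\left|\tfrac12\mathbb E\big[(f(s^{(0)})-f(s^{(K)}))^2\big]-\frac{1+\zeta}{1+\gamma}\,\mathcal F_\zeta(f)\right|\le\frac{2M^2}{1-\gamma}\Big(\rho+\frac{2}{L+1}\Big).$$

The proof appears in Appendix A. Without revisits, a reverse step simply undoes a forward step, so the sampler performs a random walk on the time index. If all transition probabilities are $O(1/n)$, then $\rho=O(N/n)$. On trajectory buffers with $\alpha<1$, DALLO's expected energy thus becomes a multiple of ALLO's energy at discount $\zeta$. We next ask whether another estimator could avoid this.

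### 4.2 Halving the discount

A *pair* $(A,v)$ consists of a contraction on a finite-dimensional real inner-product space and a unit vector. For example, $(P,f)$ is a pair. Since $b_\gamma=b_\zeta\circ b_\zeta$, the map $b_\zeta$ applies half of the discount.

**Lemma 1.** *For every pair $(A,v)$, the operator $W=b_\zeta(A)$ is a contraction, and*
$$\langle v,b_\gamma(\operatorname{Re}A)v\rangle=\langle\bar v,b_\zeta(H)\bar v\rangle,\qquad\text{where}\quad H=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\quad \bar v=\frac1{\sqrt2}\begin{pmatrix}v\\v\end{pmatrix}.$$

For $A=P$, the operator $W$ involves only forward lags:
$$W=-\zeta I+(1-\zeta^2)\sum_{\ell\ge1}\zeta^{\ell-1}P^\ell. \tag{4}$$
Moreover, $\langle\bar f,H^k\bar f\rangle$ is the average of $\langle f,WW^*W\cdots f\rangle$ and $\langle f,W^*WW^*\cdots f\rangle$, each with $k$ factors. A degree-$t$ polynomial in $H$ therefore changes the direction of time at most $t-1$ times. Degree one gives the following comparison.

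**Corollary 1.** *For every chain and every $f$ with $\langle f,f\rangle=1$,*
$$0\le\mathcal E_\gamma(f)-\frac{1+\zeta}{1+\gamma}\,\mathcal F_\zeta(f)\le\frac{2\eta}{1+\gamma}.$$

Both proofs appear in Appendix B.

### 4.3 What a buffer determines

A *word* $w(A)$ is a product of factors $A$ and $A^*$. A *run* is a maximal block of identical letters. Two pairs *agree up to $t$ runs* if $\langle v_0,w(A_0)v_0\rangle=\langle v_1,w(A_1)v_1\rangle$ for every word with at most $t$ runs. Agreement *up to length $t$* is defined analogously.

Each run can be read from one episode, and a change of direction can be supplied by a state shared between two episodes.

**Proposition 2.** *Fix $t\ge1$ and $\alpha>1-1/t$. Given $d$, every quantity*
$$\langle f,Q_1\cdots Q_kf\rangle,\qquad k\le t,\quad Q_j\in\{P^\ell,(P^*)^\ell:0\le\ell\le L\},$$
*can be estimated with mean absolute error $o(1)$, uniformly over instances and over the $Q_j$. Knowledge of $d$ is unnecessary if $t=1$ or $\alpha>1$.*

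The next result is a converse that applies to all estimators.

**Proposition 3.** *Let $\varphi$ be continuous, let two pairs agree up to $t\ge1$ runs, and set*
$$\Delta=\big|\langle v_0,\varphi(\operatorname{Re}A_0)v_0\rangle-\langle v_1,\varphi(\operatorname{Re}A_1)v_1\rangle\big|.$$
*Then $\liminf R_n^d(\varphi)\ge\Delta/2$ if $\alpha<1-1/(t+1)$, and $\liminf R_n(\varphi)\ge\Delta/2$ for every $\alpha<1$. These bounds hold for all episode lengths, including $L=N$. For transition buffers, agreement up to length $t$ suffices.*

It remains to find pairs with the largest possible separation.

**Proposition 4.** *For $\varphi=h_\gamma$ and every $t\ge1$, there are pairs that agree up to $t$ runs and have $\Delta=2\eta^t/(1+\gamma)$. There are also pairs that agree up to length $t$ and have $\Delta=2\zeta^t/(1+\gamma)$.*

Propositions 2, 3 and 4 are proved in Appendices C, D and B, respectively.

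### 4.4 Minimax guarantees

The upper and lower bounds now coincide. Proofs of the theorems appear in Appendix E.

**Theorem 1.** *For every $0<\alpha<1$,*
$$\lim_{n\to\infty}R_n(h_\gamma)=\begin{cases}\eta/(1+\gamma)&\text{for trajectory buffers},\\ \zeta/(1+\gamma)&\text{for transition buffers}.\end{cases}$$
*For trajectory buffers, the limit is attained by estimating $\big((1+\zeta)\mathcal F_\zeta(f)+\eta\big)/(1+\gamma)$ from forward pairs. For $\alpha>1$, both limits are zero.*

Up to an additive constant, the optimal estimator thus targets the very energy to which the replay sampler reduces in Proposition 1. The loss also affects comparisons between features, on which optimization depends.

**Corollary 2.** *Let $\alpha<1$ and $\delta>0$. Consider chains with two given orthonormal features whose DALLO energies differ by at least $2\eta/(1+\gamma)-\delta$. Without $d$, no procedure identifies the feature of lower energy with worst-case success probability above $\frac12+o(1)$.*

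Supplying the stationary distribution changes the answer.

**Theorem 2.** *If $t\ge1$ and $1-\frac1t<\alpha<1-\frac1{t+1}$, then*
$$\lim_{n\to\infty}R^d_n(h_\gamma)=\begin{cases}\eta^t/(1+\gamma)&\text{for trajectory buffers},\\ \zeta^t/(1+\gamma)&\text{for transition buffers}.\end{cases}$$

As $\gamma\to1$, we have $\log(1/\eta)\sim2\kappa^{-1/4}$ and $\log(1/\zeta)\sim2\kappa^{-1/2}$. For long horizons and small $\varepsilon$, the threshold for error $\varepsilon$ is therefore $N=n^{1-1/t}$, with $t\approx\frac12\kappa^{1/4}\log(1/\varepsilon)$ for trajectories and $t\approx\frac12\kappa^{1/2}\log(1/\varepsilon)$ for transitions.

### 4.5 Limits of spectral conditioning

Every strictly decreasing filter preserves the ordered Chung eigenvectors, so one might replace $h_\gamma$ by a filter that is easier to estimate. The consistently estimable filters can be described completely.

**Theorem 3.** *Let $\varphi$ be continuous, and consider either type of buffer. For $0<\alpha<1$, we have $R_n(\varphi)\to0$ if and only if $\varphi$ is affine. For $1-\frac1t<\alpha<1-\frac1{t+1}$, we have $R_n^d(\varphi)\to0$ if and only if $\varphi$ is a polynomial of degree at most $t$.*

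Normalize filters to take values in $[0,2]$, as the one-step filter $1-x$ does. DALLO's normalized filter $(1+\gamma)h_\gamma$ has slope $-\kappa$ at $x=1$, so it expands the lowest gaps by a factor approaching $\kappa$. Without $d$, no consistently estimable filter expands any gap. With $d$, Markov's inequality for polynomials gives $|\varphi'|\le t^2$, so the expansion is at most $t^2$.

## 5 NUMERICAL VALUES

Table 1 evaluates the formulas at $\gamma=0.9$, the main discount used by Anonymous (2026). No experiments were run. Here $\zeta\approx0.627$ and $\eta\approx0.352$, and the energy of a unit feature lies in $[0,1.053]$. By Corollary 2, features whose energies differ by $0.37$ can be impossible to rank.

**Table 1:** Limiting minimax error for DALLO's energy at $\gamma=0.9$.

| Buffer | $d$ given | $0<\alpha<\frac12$ | $\frac12<\alpha<\frac23$ | $\frac23<\alpha<\frac34$ | $\frac34<\alpha<\frac45$ | $\alpha>1$ |
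|---|---|---|---|---|---|---|
| Transitions | no | 0.330 | 0.330 | 0.330 | 0.330 | 0 |
| Transitions | yes | 0.330 | 0.207 | 0.130 | 0.081 | 0 |
| Trajectories | no | 0.185 | 0.185 | 0.185 | 0.185 | 0 |
| Trajectories | yes | 0.185 | 0.065 | 0.023 | 0.008 | 0 |

## 6 CONCLUSION

We determined the statistical cost of the time reversal in DALLO. Weighted coordinates remove the stationary distribution from the formula for the objective. Yet on polynomially sublinear buffers, knowing that distribution decides whether anything improves on forward sampling in the worst case.

The results concern energies of fixed features. They do not prevent learning Chung eigenvectors from the one-step objective, and the directed benchmarks of Anonymous (2026) use buffers much larger than the state space. The boundary exponents $\alpha=1$ and $\alpha=1-1/t$, and access to a simulator with arbitrary resets, remain open.

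## A THE REPLAY SAMPLER

*Proof of Proposition 1.* Call a buffer position *bad* if it is an endpoint of an episode or its state occurs elsewhere in the buffer. Let $i$ be the starting time index, and let $Y_j$ be the sum of the first $j$ coin flips, coded as $\pm1$. Up to and including its first visit to a bad position, the sampler is at index $i+Y_j$ of its initial episode.

For each $j$, the position with index $(i+Y_j)\bmod(L+1)$ in that episode is uniform over all positions and independent of the buffer. Hence the probability of visiting a bad position at some step $j<K$ is at most
$$\sum_{j\ge0}\mathbb P(K>j)\Big(\rho+\frac2{L+1}\Big)=\frac1{1-\gamma}\Big(\rho+\frac2{L+1}\Big).$$
Extend the episode to a two-sided stationary path $(X_j)$. Outside this event, the sampled pair is $(X_i,X_{i+Y_K})$. Half squared differences lie in $[0,2M^2]$, so it remains to evaluate
$$\tfrac12\mathbb E\big[(f(X_i)-f(X_{i+Y_K}))^2\big]=\sum_{\ell\ge1}\mathbb P(|Y_K|=\ell)\,\langle f,(I-P^\ell)f\rangle. \tag{5}$$
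Direct calculation gives
$$\operatorname{Re}b_\zeta(e^{\mathrm i\theta})=\frac{(1+\zeta^2)\cos\theta-2\zeta}{1+\zeta^2-2\zeta\cos\theta}=b_\gamma(\cos\theta).$$
Since $\mathbb E\cos(\theta Y_K)=\mathbb E(\cos\theta)^K$, equation (1) yields
$$1-\mathbb E\cos(\theta Y_K)=h_\gamma(\cos\theta)=\frac{1+\zeta}{1+\gamma}\sum_{\ell\ge1}(1-\zeta)\zeta^{\ell-1}(1-\cos\ell\theta).$$
Comparing Fourier coefficients gives $\mathbb P(|Y_K|=\ell)=\frac{1+\zeta}{1+\gamma}(1-\zeta)\zeta^{\ell-1}$ for $\ell\ge1$. Thus (5) equals $\frac{1+\zeta}{1+\gamma}\mathcal F_\zeta(f)$. □

## B HALVING THE DISCOUNT AND THE EXTREMAL PAIRS

### B.1 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* For real $a$ with $|a|<1$,
$$(I-aA)^*(I-aA)-(A-aI)^*(A-aI)=(1-a^2)(I-A^*A)\succeq0. \tag{6}$$
Hence $b_a(A)$ is a contraction. In particular, so are $W$ and $H$. Set
$$u=\frac{(I-\gamma\operatorname{Re}A)^{-1}v}{1+\zeta^2},\qquad z=\begin{pmatrix}(I-\zeta A^*)u\\(I-\zeta A)u\end{pmatrix},\qquad\text{so that}\quad Hz=\begin{pmatrix}(A-\zeta I)u\\(A^*-\zeta I)u\end{pmatrix}.$$
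Both components of $(I-\zeta H)z$ equal $((1+\zeta^2)I-2\zeta\operatorname{Re}A)u=v$. Therefore $b_\zeta(H)(v,v)=(H-\zeta I)z$. The average of the two components of this vector is
$$\big((1+\zeta^2)\operatorname{Re}A-2\zeta I\big)u=b_\gamma(\operatorname{Re}A)v.$$
Taking the inner product with $v$ proves the identity. □

*Proof of Corollary 1.* By (1) and Lemma 1,
$$(1+\gamma)\mathcal E_\gamma(f)-(1+\zeta)\mathcal F_\zeta(f)=\langle\bar f,(H-b_\zeta(H))\bar f\rangle.$$
The operator $H$ is a self-adjoint contraction, and on $[-1,1]$,
$$x-b_\zeta(x)=\frac{\zeta(1-x^2)}{1-\zeta x}=2\eta-\frac{\zeta(x-\eta)^2}{1-\zeta x}\in[0,2\eta].\qquad\square$$

### B.2 Proof of Proposition 4

*Proof.* For a finitely supported probability measure $\mu$ on $[-1,1]$, let $J$ be multiplication by $x$ on $L^2(\mu)$, and let $e$ be the constant function one. Then $\langle e,J^ke\rangle=\int x^k\,d\mu$. Take the measures in (3) for $b_\gamma$. By (1) and (2), the pairs $(J_i,e_i)$ prove the second claim.

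For the first claim, let $e^\perp$ be the orthogonal complement of $e$, and form $\mathbb Re\oplus e^\perp\oplus e^\perp$. Embed $L^2(\mu)$ in this space by the isometries
$$\iota_+(ce+u)=(ce,u,0),\qquad\iota_-(ce+u)=(ce,0,u)\qquad(u\in e^\perp).$$
Both $\iota_+^*\iota_-$ and $\iota_-^*\iota_+$ equal the projection $ee^*$. Define $v=(e,0,0)$ and $W=\iota_-J\iota_+^*$, so that $W^*=\iota_+J\iota_-^*$. For a word of length $k$,
$$\langle v,w(W)v\rangle=\langle e,JC_1JC_2\cdots C_{k-1}Je\rangle, \tag{7}$$
where $C_j=I$ if letters $j$ and $j+1$ differ, and $C_j=ee^*$ otherwise. If the word has at most $t$ runs, at most $t-1$ of the $C_j$ are of the first kind. Then (7) is a product of moments of $\mu$ of order at most $t$. If the word is alternating, (7) equals $\int x^k\,d\mu$.

Let $A=b_{-\zeta}(W)$. It is a contraction by (6), and $b_\zeta(A)=W$. Each power of $A$ is an absolutely convergent power series in $W$, with coefficients independent of $\mu$. A word in $A$ with at most $t$ runs therefore expands into words in $W$ with at most $t$ runs. Its value depends only on the first $t$ moments of $\mu$.

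On the other hand, $\langle\bar v,H^k\bar v\rangle=\int x^k\,d\mu$ for every $k$. Lemma 1 gives
$$\langle v,b_\gamma(\operatorname{Re}A)v\rangle=\int b_\zeta\,d\mu.$$
Apply the construction to the measures in (3) for $b_\zeta$. The resulting pairs agree up to $t$ runs, and $\Delta=2\eta^t/(1+\gamma)$ by (1) and (2). □

## C ESTIMATING WORDS

*Proof of Proposition 2.* Let $\tau>0$ and $\delta\ge0$, and suppose that we have a function $\omega$ with
$$1-\delta\le\omega(s)\max\{d(s),\tau\}\le1\quad\text{for all }s. \tag{8}$$
Take $k$ independent episodes. From episode $j$, extract $(U_j,V_j)=(s_0,s_\ell)$ if $Q_j=P^\ell$, and $(U_j,V_j)=(s_\ell,s_0)$ if $Q_j=(P^*)^\ell$. This pair has law $d(u)Q_j(u,v)$. Define
$$\chi_j=\omega(V_j)\mathbf 1\{V_j=U_{j+1}\},\qquad\Psi=f(U_1)\,\chi_1\cdots\chi_{k-1}\,f(V_k).$$
Split the buffer into $k$ groups of $m_0=\lfloor m/k\rfloor$ episodes. The estimator averages $\Psi$ over all choices of one episode from each group. We clip it to $[-1,1]$, which cannot increase its error.

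**Bias.** Let $x_0\sim d$ and $x_j\sim Q_j(x_{j-1},\cdot)$. Then
$$\mathbb E\Psi=\mathbb E\Big[f(x_0)f(x_k)\prod_{j=1}^{k-1}\omega(x_j)d(x_j)\Big].$$
Without the product, the right side is the target. Each factor lies in $[0,1]$ and has mean at least $1-\delta-n\tau$, because the states with $d(s)<\tau$ have total mass at most $n\tau$. The bias is therefore at most $kM^2(\delta+n\tau)$.

**Variance.** For nonempty $I\subseteq\{1,\dots,k\}$, let $\Psi_I$ be the conditional expectation of $\Psi$ given the episodes in $I$. Since $\omega d\le1$, averaging $\chi_j$ over either of its two episodes gives at most one. Bound $\chi_{j-1}$ by $1/\tau$ for each $j\in I\setminus\{\min I\}$. Then average out the episodes $j<\min I$ in increasing order, and the other episodes outside $I$ in decreasing order. Each averaging removes exactly one remaining factor. Hence $|\Psi_I|\le M^2\tau^{1-|I|}$. Also $\mathbb E|\Psi_I|\le\mathbb E|\Psi|\le M^2$, so $\mathbb E\Psi_I^2\le M^4\tau^{1-|I|}$.

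Two choices of episodes that coincide exactly on $I$ have covariance $\operatorname{Var}\Psi_I$, and they form at most a fraction $m_0^{-|I|}$ of all pairs of choices. Disjoint choices are independent. The mean absolute error is consequently at most
$$C_kM^2\Big(\delta+n\tau+\max_{1\le a\le k}m^{-a/2}\tau^{-(a-1)/2}\Big), \tag{9}$$
where $C_k$ depends only on $k$.

**Choice of weights.** Recall that $m=n^{\alpha+o(1)}$ and $M=n^{o(1)}$. Set $\tau=n^{-1-\epsilon}$, with $\epsilon>0$ and $(1+\epsilon)(1-1/t)<\alpha$. If $d$ is given, take $\omega=1/\max\{d,\tau\}$ and $\delta=0$. Then (9) tends to zero. If $t=1$, the estimator does not use $\omega$.

If $\alpha>1$, also require $1+3\epsilon<\alpha$. Reserve half of the episodes, and let $\hat d$ be the empirical law of their initial states. Since $m\tau n^{-2\epsilon}$ grows polynomially, Bernstein's inequality and a union bound give $|\hat d-d|\le n^{-\epsilon}\max\{d,\tau\}$ at all states, with probability $1-o(1)$ uniformly over instances. On this event, $\omega=(1-n^{-\epsilon})/\max\{\hat d,\tau\}$ satisfies (8) with $\delta=2n^{-\epsilon}$. Apply (9) to the other half. Because of clipping, the exceptional event contributes $o(1)$. □

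## D INDISTINGUISHABLE CHAINS

We first turn the two pairs into chains of fixed size with identical local statistics. We then embed those chains in a large state space.

### D.1 Twins

A *labelled chain* consists of a finite set $\mathcal Z$, a stochastic matrix $Q$, a positive stationary distribution $\nu$, and a label function $y$ on $\mathcal Z$. It need not be irreducible. Its *value* is $V(Q)=\langle y,\varphi(\operatorname{Re}Q)y\rangle_\nu$. For a finite tree $T$ with oriented edges, its *tree law* is
$$\prod_{a\in T}\nu(z_a)\prod_{a\to b}\frac{Q(z_a,z_b)}{\nu(z_b)}.$$
Equivalently, draw a root from $\nu$ and cross each edge using $Q$ or $Q^*$, according to its orientation. Let $\Lambda_T(Q)$ be the resulting joint law of the labels.

Fix $\ell\ge1$, and consider $k$ independent stationary episodes of $\ell$ transitions. A partition of their $k(\ell+1)$ positions has an *incidence graph*. This is the bipartite multigraph on episodes and blocks, with one edge for each position. Call the partition a *$k$-gluing* if this graph is a tree.

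A $k$-gluing has $k\ell+1$ blocks. Merging the positions within each block produces a connected graph with $k\ell$ edges, hence an oriented tree $T$. Each episode is a directed path in $T$, and any path of $T$ meets it in a contiguous segment. Thus the word of orientations along any path of $T$ has at most $k$ runs. If $\ell=1$, it has length at most $k$.

The probability that the episodes' states are constant on every block and carry prescribed labels is
$$\mathbb E_T\Big[\mathbf 1\{\text{labels as prescribed}\}\prod_{a\in T}\nu(z_a)^{|a|-1}\Big],\qquad\text{where}\quad\sum_a(|a|-1)=k-1. \tag{10}$$
Here $\mathbb E_T$ refers to the tree law and $|a|$ is the size of block $a$. Two labelled chains with the same $\mathcal Z$ and $y$ are *$(t,\ell)$-twins* if these probabilities agree for all $k$-gluings with $k\le t$. For uniform $\nu$, this means that the corresponding laws $\Lambda_T$ agree.

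### D.2 From contractions to twins

**Lemma 2.** *Suppose that two pairs agree up to $t$ runs, or that $\ell=1$ and they agree up to length $t$. For every $\delta>0$, there are $(t,\ell)$-twins with uniform $\nu$ and labels of mean zero and norm one such that $|V(Q_0)-V(Q_1)|\ge\Delta-\delta$.*

*Proof.* **Gaussian chains.** Given a pair $(A,v)$, choose orthonormal coordinates in which $v$ is the first basis vector. Consider the transition
$$X'=A^*X+(I-A^*A)^{1/2}\xi,$$
where $\xi$ is an independent standard Gaussian vector. It preserves the standard Gaussian law, and its reversal is obtained by exchanging $A$ and $A^*$. Its Markov operator $\Gamma$ and the adjoint $\Gamma^*$ act on linear functions as $A$ and $A^*$. Hence the first coordinate $x_1$ satisfies
$$\langle x_1,\varphi(\operatorname{Re}\Gamma)x_1\rangle=\langle v,\varphi(\operatorname{Re}A)v\rangle.$$
Run this chain on an oriented tree. The first coordinates are jointly centered Gaussian, with covariances $\langle v,w_{ab}(A)v\rangle$, where $w_{ab}$ is the word along the path from $a$ to $b$. On each tree arising from a $k$-gluing with $k\le t$, their joint law is therefore the same for the two pairs.

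**Discretization.** Cut each axis into $2^j$ intervals of equal Gaussian mass, and let $\Pi_j$ be conditional expectation on the resulting cells. Then $\Pi_j\to I$ strongly in $L^2$. Put $y=\Pi_{j_0}x_1/\|\Pi_{j_0}x_1\|$, with $j_0$ so large that replacing $x_1$ by $y$ changes each value by less than $\delta/4$. This is the same function of $x_1$ for both pairs. It has mean zero and a finite range $\mathcal Y$.

For $j\ge j_0$, the operator $\Pi_j\Gamma\Pi_j$ defines a doubly stochastic chain on the cells, labelled by $y$. These operators and their adjoints converge strongly to $\Gamma$ and $\Gamma^*$. Their values converge, by uniform polynomial approximation of $\varphi$. Their laws $\Lambda_T$ also converge, because each probability is computed by finitely many applications of the kernel or its adjoint and by products of functions bounded by one. Rational doubly stochastic matrices are dense, by Birkhoff's theorem. We thus obtain rational chains $Q_i^{(j)}$ with the same limits.

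Let $\Lambda(Q)$ be the finite vector listing $\Lambda_T(Q)$ over all the gluings under consideration. We have shown that $\Lambda(Q_0^{(j)})-\Lambda(Q_1^{(j)})\to0$.

**Exact matching.** Let $\mathcal C$ be the class of rational doubly stochastic chains with uniform $\nu$ and labels in $\mathcal Y$. Disjoint unions of suitable numbers of copies realize any rational convex combination of members of $\mathcal C$, and both $\Lambda$ and $V$ combine linearly. Choose a basis of the rational span of all differences of $\Lambda$-vectors in $\mathcal C$, consisting of differences $\Lambda(B_\beta)-\Lambda(B'_\beta)$. Then
$$\Lambda(Q_0^{(j)})-\Lambda(Q_1^{(j)})=\sum_\beta c_\beta^{(j)}\big(\Lambda(B_\beta)-\Lambda(B'_\beta)\big),$$
with rational coefficients tending to zero. For each $j$, exchange $B_\beta$ and $B'_\beta$ where needed to make the coefficients nonnegative. Combine $Q_0^{(j)}$ with the $B'_\beta$, and $Q_1^{(j)}$ with the $B_\beta$, using weights proportional to $1$ and $c_\beta^{(j)}$. The two resulting chains have exactly the same $\Lambda$, and their values change by $o(1)$ as $j\to\infty$.

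Take further copies to equalize their sizes. Their label frequencies agree, so we can identify their state spaces and label functions. The label has mean $o(1)$ and norm $1+o(1)$. Centering and normalizing it, for large $j$, completes the proof. □

### D.3 Concealing the stationary distribution

**Lemma 3.** *Let $Q_0,Q_1$ be $(1,\ell)$-twins with uniform $\nu$. For every $t'\ge1$ and $\delta>0$, there are $(t',\ell)$-twins, possibly with non-uniform $\nu$, that have the same label distribution as $Q_0,Q_1$ and whose values differ by at least $|V(Q_0)-V(Q_1)|-\delta$.*

*Proof.* Let $q=|\mathcal Z|$. Set $\lambda_j=j$ for $1\le j<t'$, and let $\lambda_0>0$ be small and rational. Put $c_0=1$ and solve the Vandermonde system
$$\sum_{j=0}^{t'-1}c_j\lambda_j^{\,r}=0,\qquad1\le r<t'. \tag{11}$$
Its solution is rational, and $c_j\to0$ for $j\ge1$ as $\lambda_0\to0$. Let $C=\sum_j|c_j|$, and choose $D>0$ so that every $D|c_j|/\lambda_j$ is an integer.

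The new chain $i$ is a disjoint union of levels $j$. Level $j$ consists of $D|c_j|/\lambda_j$ copies of $Q_i$ if $c_j>0$, and of $Q_{1-i}$ if $c_j<0$. Give each of its states probability $\lambda_j/(qDC)$, so that the level has mass $|c_j|/C$. For a $k$-gluing, the probabilities (10) of the two new chains differ by
$$\frac1{C(qDC)^{k-1}}\Big(\sum_jc_j\lambda_j^{\,k-1}\Big)\big(\Lambda_T(Q_0)-\Lambda_T(Q_1)\big).$$
This vanishes for $k=1$ by assumption, and for $2\le k\le t'$ by (11). The difference of values is multiplied by $\sum_jc_j/C$, which tends to one as $\lambda_0\to0$. □

### D.4 From twins to large chains

Given a labelled chain and an integer $G$, draw independent uniform label-preserving permutations $\sigma_1,\dots,\sigma_G$ of $\mathcal Z$. On $\{1,\dots,G\}\times\mathcal Z$, define
$$P\big((g,z),(g',z')\big)=\frac{Q(\sigma_gz,\sigma_{g'}z')}{G},\qquad d(g,z)=\frac{\nu(\sigma_gz)}G,\qquad f(g,z)=y(z). \tag{12}$$
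On functions of $\sigma_gz$, the operators $P$ and $P^*$ act as $Q$ and $Q^*$. Hence $\langle f,\varphi(P_{\rm alt})f\rangle=V(Q)$ for every choice of permutations.

**Lemma 4.** *Apply (12) to fixed $(t,\ell)$-twins, and observe $m'\le G$ independent stationary episodes of $\ell$ transitions. Averaged over the permutations, the two laws of the observations have total variation distance $O\big((m')^{t+1}G^{-t}+m'/G\big)$.*

*Proof.* The observation at position $p$ is $(g_p,\sigma_{g_p}^{-1}Z_p)$. Here the $g_p$ are independent and uniform, the $Z_p$ form stationary episodes of $Q$, and these two families and the permutations are mutually independent. Let $\mathcal G$ be the partition of positions by equality of $g_p$. Call it *good* if its incidence graph is a forest with at most $t$ episodes in each component.

A component with more than $t$ episodes contains $t+1$ episodes joined in a tree by $t$ coincidences $g_p=g_{p'}$. A union bound gives probability $O((m')^{t+1}G^{-t})$. If there is no such component, a cycle passes through $k\le t$ episodes and requires $k$ coincidences between disjoint pairs of positions. This has probability $O(\sum_{k=1}^t(m'/G)^k)=O(m'/G)$. It therefore suffices to show that the two laws coincide given any $(g_p)$ for which $\mathcal G$ is good.

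Let $\mathcal G'$ be the refinement of $\mathcal G$ by equality of $Z_p$. Given the $Z_p$, each permutation assigns observed coordinates to the blocks of $\mathcal G'$ in its group by a uniform label-preserving injection. The law of the observations thus depends only on the joint law of $\mathcal G'$ and the labels.

Let $\mathcal H$ be any refinement of $\mathcal G$. Its incidence graph is again a forest, and each component is a $k$-gluing with $k\le t$. Different components involve independent episodes. Hence
$$\mathbb P(\text{labels as prescribed, and }\mathcal H\text{ refines }\mathcal G')$$
is a product of probabilities (10), and is the same for both twins. Möbius inversion over the refinements of $\mathcal G$ recovers the joint law of $\mathcal G'$ and the labels from these quantities. □

### D.5 Proofs of Proposition 3 and Corollary 2

*Proof of Proposition 3.* **Arbitrary episode lengths.** Given $(P,d,f)$, add a clock $j\in\{0,\dots,\ell\}$ to the state. For $j<\ell$, move according to $P$ and advance the clock. For $j=\ell$, draw a fresh state from $d$ and reset the clock to zero. The product of $d$ and the uniform law is stationary, and the feature ignores the clock.

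Along a word of length $k$, at most $k$ initial clock values lead to a crossing of the reset edge. Every other initial value contributes $\langle f,w(P)f\rangle$, and all contributions lie in $[-1,1]$. The word's value therefore changes by at most $2k/(\ell+1)$. Fix $\delta>0$. By polynomial approximation of $\varphi$, we can choose $\ell$ so that adding the clock changes $\langle f,\varphi(P_{\rm alt})f\rangle$ by at most $\delta$, for every chain and every unit feature.

Given its clock values, a buffer of size $N$ from the clocked chain splits into at most $2N$ independent stationary stretches of $P$, each with at most $\ell$ transitions. It can thus be simulated from $2N$ independent episodes of length $\ell$. For transition buffers under agreement up to length $t$, we omit the clock and take $\ell=1$.

**The two hypotheses.** For the oracle bound, take the twins from Lemma 2, apply (12) with $G=\lfloor n/(|\mathcal Z|(\ell+1))\rfloor$, and add the clock. Both hypotheses have the same feature and a uniform stationary distribution. The feature is bounded independently of $n$, so it is admissible for large $n$. Since $(t+1)\alpha<t$, Lemma 4 with $m'=2N$ shows that the buffer laws are at total variation distance $o(1)$.

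For the bound without $d$, choose $t'$ with $(t'+1)\alpha<t'$. Apply Lemma 3 to the twins from Lemma 2, and proceed in the same way with $t'$ in place of $t$.

Finally, replace each kernel $P$ by $(1-n^{-2})P+n^{-2}\mathbf 1d^\top$. This makes it ergodic and preserves $d$. It changes the buffer law by at most $N/n^2$ in total variation, and the value by $o(1)$.

The resulting values $V_0,V_1$ do not depend on the permutations, and $|V_0-V_1|\ge\Delta-4\delta-o(1)$. Integrating the triangle inequality against the common part of the two buffer laws gives
$$\mathbb E_0|\widehat V-V_0|+\mathbb E_1|\widehat V-V_1|\ge(1-o(1))\,|V_0-V_1|$$
for every estimator. Each term on the left is at most its worst-case error. Let $n\to\infty$ and then $\delta\to0$. □

*Proof of Corollary 2.* Apply Lemmas 2 and 3 to the first pairs of Proposition 4 with $t=1$, obtaining $(t',\ell)$-twins $Q_0,Q_1$. Consider $Q_0\otimes Q_1$ and $Q_1\otimes Q_0$, each labelled by the ordered pair of coordinate labels. They are again twins, since (10) factors over the coordinates. The two coordinate labels are orthonormal, and their energies are exchanged between the hypotheses. Lemma 4 does not require real-valued labels. The preceding proof therefore makes the hypotheses indistinguishable, with an energy gap arbitrarily close to $2\eta/(1+\gamma)$. □

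## E PROOFS OF THE MINIMAX RESULTS

### E.1 Proofs of Theorems 1 and 2

*Proof.* The lower bounds follow from Propositions 3 and 4, with $t=1$ for Theorem 1.

For trajectory buffers, let $p_t$ be the best approximation to $b_\zeta$ of degree at most $t$. By (1), (2) and Lemma 1,
$$\left|\mathcal E_\gamma(f)-\frac{1-\langle\bar f,p_t(H)\bar f\rangle}{1+\gamma}\right|\le\frac{\eta^t}{1+\gamma}.$$
By (4), $\langle\bar f,p_t(H)\bar f\rangle$ is a linear combination of terms $\langle f,Q_1\cdots Q_kf\rangle$, with $k\le t$ and each $Q_j$ a power of $P$ or $P^*$. The coefficients are absolutely summable and depend only on $\gamma$ and $t$. Discarding the terms with a lag above $L$ costs $O(\zeta^L)=o(1)$. Proposition 2 estimates the remaining combination with error $o(1)$.

For transition buffers, approximate $b_\gamma$ directly and expand the polynomial in $P_{\rm alt}$ into words of length at most $t$. The same argument gives error $\zeta^t/(1+\gamma)+o(1)$. This proves Theorem 2.

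For $t=1$, neither estimator uses $d$. The proof of Corollary 1 shows that $p_1(x)=x-\eta$, which gives the estimator stated in Theorem 1. For $\alpha>1$, every fixed $t$ is available without $d$, and letting $t\to\infty$ gives the limit zero. □

### E.2 Proof of Theorem 3

*Proof.* Set $t=1$ for the statement without $d$. If $\varphi$ is a polynomial of degree at most $t$, Proposition 2 gives a consistent estimator.

Otherwise, there is an $x_0\in(-1,1)$ such that $\varphi$ is not such a polynomial on $[x_0-r,x_0+r]$, where $r=(1-|x_0|)/2$. If there were none, the local polynomials would agree on overlaps and $\varphi$ would be one polynomial throughout. Hence $\psi(x)=\varphi(x_0+rx)$ has $E_t(\psi)>0$.

Take $\mu_0,\mu_1$ from (3) for $\psi$, and let $J_i,e_i$ be as in Appendix B.2. Define
$$B_i=\begin{pmatrix}0&J_i\\0&0\end{pmatrix},\qquad A_i=x_0I+2rB_i,\qquad v_i=\frac1{\sqrt2}\begin{pmatrix}e_i\\e_i\end{pmatrix}.$$
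Then $\|A_i\|\le|x_0|+2r=1$. Since $B_i^2=0$, each power of $A_i$ is affine in $B_i$. A word in $A_i$ with at most $t$ runs is thus a combination of the identity and of alternating words in $B_i$ of length $k\le t$, with coefficients independent of $i$. Each such alternating word has value $\frac12\int x^k\,d\mu_i$, so the pairs agree up to $t$ runs.

Moreover, $\operatorname{Re}A_i$ acts on vectors $(u,u)$ as $x_0I+rJ_i$ in each component. Therefore $\langle v_i,\varphi(\operatorname{Re}A_i)v_i\rangle=\int\psi\,d\mu_i$, and $\Delta=2E_t(\psi)$. By Proposition 3, the limit inferior of the minimax error is at least $E_t(\psi)>0$. □
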